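# Resetting implies desynchronization in noisy mean-field ensembles with a generic stimulation field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one scalar stimulation, common to all units, can desynchronize an ensemble from every initial state and then fade away. We treat the mean-field limit of noisy units with arbitrary smooth dynamics and pairwise coupling on a torus of any dimension, with parameters in a compact set. A state is called asynchronous if it is stationary without stimulation. For every such population and a generic stimulation field we prove the following. If stimuli of amplitude at most $U$ can erase the initial state, for instance by entrainment, then stimuli of the same amplitude bring all initial states arbitrarily close to one asynchronous state. Moreover, from each initial state a stimulation tending to zero drives the ensemble to the set of asynchronous states. Nothing is assumed about the coupling strength or the unstable modes. If, in addition, the units interact through the recorded mean field and the asynchronous states are nondegenerate, a single adaptive controller, which knows only $U$, achieves exponential convergence. For Kuramoto–Daido ensembles with analytic coupling, sinusoidal response and sufficiently high frequencies, we obtain convergence to the uniform state without any genericity assumption, provided no amplitude bound is imposed.

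> **A strong rhythmic stimulus can make a population of oscillators forget its past and follow the stimulus. Desynchronization seems a much finer task: the population must be placed in a state that may have many unstable directions, using one signal whose action is unknown. We show that for noisy mean-field ensembles the first ability generically implies the second. The idea is to lock the ensemble to a periodic stimulus and then shorten the stimulus gradually. A topological argument shows that the locked responses lead to a state without collective rhythm, and small corrections let the ensemble follow them even where they are unstable.**

## I. Introduction

Several neurological disorders are associated with excessive synchrony, and this has motivated the design of desynchronizing stimulation. Of particular interest is *vanishing* feedback, which decays once the collective rhythm is gone [1,2]. Montaseri, Yazdanpanah, Pikovsky and Rosenblum [3] stressed that neither the ensemble nor the action of the stimulus is known in practice. They proposed a loop that adapts its gain and phase, studied it locally for a Stuart–Landau model of the mean field, and simulated it on several ensembles. Their work raises a general question. For which ensembles is desynchronization by one vanishing signal possible from every state, and can it be done without a model?

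A second line of research relies on resetting. Winfree [4] showed by a topological argument that strong resetting of an oscillator forces the existence of a singular stimulus, after which the phase is undefined. Tass [5] desynchronized phase oscillators with two pulses, the first of which erases the initial state. Winfree's argument does not say where a high-dimensional ensemble goes after the singular stimulus. It might settle on another rhythm, such as a cluster state.

Later work includes model-free pulse schemes supported by simulations and approximations [6,7], and model-based control of the phase density [8]. Yang et al. [9] analyze feedback laws for finite networks in which the input to a unit depends on that unit's own phase. For mean-field equations of gradient type, Kalise, Moschen and Pavliotis [10] prove local stabilization, using the full state and control fields designed from the model. We know of no global result for general coupled ensembles with one prescribed input.

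Here we prove that, under a generic condition on the stimulation field, an ensemble that can be reset to *some* state can be reset to an *asynchronous* state, with no increase in amplitude. This is a counterpart of Winfree's theorem for ensembles, and it leads to a global model-free controller.

Several tools are borrowed. Steering along a branch of solutions appears in [11,12], and gaining linear controllability from a nonzero reference input is Coron's return method [13]. Lemmas 2 and 3 adapt arguments of Hairer and Mattingly [14] and of Kuksin, Nersesyan and Shirikyan [15]. Searching through a countable list of controllers is due to Mårtensson [16] and to Fu and Barmish [17]. Generic bracket conditions for finite ensembles are studied in [18], and the use of polynomials in the frequency goes back to Li and Khaneja [19].

Section II formulates the problem and the main theorems. Section III describes the controller, Section IV contains the analysis, and Section V treats particular ensembles. Section VI summarizes, and the Lie bracket computations are in the Appendices.

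## II. Desynchronization as a reachability problem

Consider the units

$$dx_i=\Big[f(z_i)+\frac1N\sum_j W(z_i,z_j)+u(t)Q(z_i)\Big]dt+\sqrt{2D}\,dB_i,\qquad z_i=(x_i,a_i).$$

Here $x_i\in\mathbb T^d$, $D>0$, and the $B_i$ are independent Brownian motions. The constant parameters $a_i$ have a distribution $g$ with compact support $\Omega$ in a Euclidean space. The $\mathbb R^d$-valued functions $f,W,Q$ are $C^\infty$, with $a$ ranging over a fixed cube that contains $\Omega$. We call $(f,W,g,D)$ the *population*, $Q$ the *stimulation field*, and both together the *ensemble*. The unknown phase shift of [3] is part of $Q$.

We work throughout in the limit $N\to\infty$ [20]:

$$\partial_t\rho=D\Delta\rho-\operatorname{div}(b\rho),\qquad b=f+W\rho+uQ,\tag{1}$$

where $(W\rho)(z)=\int W(z,z')\rho(dz')$ and derivatives act on $x$. The state space $\mathcal X$ consists of the probability measures on $M=\mathbb T^d\times\Omega$ with $a$-marginal $g$. It is convex, and it is compact in the norm

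$$\|\xi\|=\sup\{\langle\psi,\xi\rangle:\ \sup|\psi|+\operatorname{Lip}\psi\le1\}.$$

Let $E$ be the completion of the span of $\mathcal X-\mathcal X$. Its continuous functionals are given by Lipschitz functions, and functions of $a$ alone give the zero functional.

An *asynchronous state* is a stationary solution of (1) with $u=0$. In such a state every macroscopic observable is constant without any external action. We write $\mathcal S$ for the set of these states.

A *stimulus* is a bounded measurable function $u$ on an interval $[0,T]$, and $\Phi_u:\mathcal X\to\mathcal X$ is the map $\rho(0)\mapsto\rho(T)$. Fix $U\in(0,\infty]$ and call $u$ *admissible* if $|u|\le U$. We seek a stimulation that (i) works from every state, (ii) is admissible, (iii) tends to zero, and (iv) is generated without a model.

**Definition 1.** A state $\rho^\sharp$ is a *reset state* if for every $\varepsilon>0$ some admissible $u$ gives $\|\Phi_u\rho-\rho^\sharp\|\le\varepsilon$ for all $\rho\in\mathcal X$. The ensemble is *resettable at amplitude $U$* if it has a reset state.

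To state the second condition we need the linearization of (1). The operator $\operatorname{div}e^{tD\Delta}$ has norm $O(t^{-1/2})$, and multiplication by a Lipschitz function is bounded. Duhamel's formula and Gronwall's lemma therefore give the following standard estimates, uniformly for bounded amplitudes and durations:

$$\|\Phi_u\rho-\Phi_{u'}\rho'\|\le C\big(\|\rho-\rho'\|+\|u-u'\|_{L^3}\big),\qquad \|\rho(t)-\rho(s)\|\le C|t-s|^{1/2},\tag{2}$$

$$\Phi_{u+\zeta}\rho'-\Phi_u\rho=J(\rho'-\rho)+G\zeta+O\big(\|\rho'-\rho\|^2+\|\zeta\|_\infty^2\big).\tag{3}$$

The operators $J:E\to E$ and $G:L^\infty\to E$ depend continuously on $\rho$. They are defined by $\xi(T)=J\xi(0)+G\zeta$, where

$$\partial_t\xi=D\Delta\xi-\operatorname{div}\big[b\,\xi+(W\xi)\rho+\zeta Q\rho\big].\tag{4}$$

**Definition 2.** A stimulus is *rough* if it has one-sided limits everywhere and its jumps are dense. The ensemble is *responsive* if $G$ has dense range in $E$ for every rough stimulus and every initial state.

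Responsiveness concerns only infinitesimal changes of a stimulus. Together with resettability it has a global consequence.

**Theorem 1.** *Let the ensemble be responsive and resettable at amplitude $U$.*

*(a) Some asynchronous state is a reset state at the same amplitude $U$.*

*(b) For every initial state there is a bounded measurable $u$ on $[0,\infty)$ with $|u|\le U$, $u(t)\to0$ and $\operatorname{dist}(\rho(t),\mathcal S)\to0$.*

**Theorem 2.** *For every population, the fields $Q$ that make the ensemble responsive contain a countable intersection of open dense subsets of $C^\infty$.*

We use the word *generic* in this sense. Thus, for generic $Q$, resetting and resetting to asynchrony are possible at exactly the same amplitudes.

Some global hypothesis is needed in (b) as well. If the unstimulated ensemble has an asymptotically stable collective rhythm and $U$ is small, then by (2) no admissible stimulation leads from that rhythm out of a small neighbourhood of it.

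## III. Designing a model-free stimulation

Suppose that we record $m(t)=\langle h,\rho(t)\rangle+m_0$, where the smooth function $h$ and the constant $m_0$ are unknown. We allow $h$ to be vector-valued, although the main case is a single channel. Put $U_0=\min(1,U/2)$.

The controller performs a sequence of *trials*, each with three blocks. The first block plays an admissible step function $v$ of duration at least one. The second block restarts the clock, removes the constant part of the record, and applies linear feedback:

$$\dot y=m-y,\qquad \dot\chi=\mathsf A\chi+\mathsf B(m-y),\qquad u=\mathsf C\chi,\qquad y(0)=m(0),\quad\chi(0)=0.\tag{5}$$

The third block monitors the second. It abandons the trial, and starts the next one, as soon as the inequality

$$|u(t)|+|m(t)-y(t)|<U_0e^{-t/k}\tag{6}$$

fails.

We take $v$ with rational values and breakpoints, rational matrices $\mathsf A,\mathsf B,\mathsf C$ of any compatible size, and $k\in\mathbb N$. There are countably many such trials. We fix a list in which each occurs infinitely often. This list depends only on $U$ and on the number of channels.

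Let $\mathcal A$ be the generator of (4) at $\rho_*\in\mathcal S$, with $u=\zeta=0$. We call $\rho_*$ *nondegenerate* if $0$ is not an eigenvalue of $\mathcal A$. We call it *regular* if, in addition, every mode with $\operatorname{Re}\lambda\ge0$ can be observed and excited. This means that $\langle h,\xi\rangle\ne0$ for each such eigenvector $\xi$, and $\langle Q\cdot\nabla\psi,\rho_*\rangle\ne0$ for each such adjoint eigenvector $\psi$.

**Theorem 3.** *Suppose that some regular asynchronous state is a reset state at amplitude $U$. Then, from every initial state, the controller abandons only finitely many trials and keeps $|u|\le U$. The stimulation tends to zero and the record tends to a constant, both exponentially. If the coupling acts through the record, that is, $W(z,z')=V(z)h(z')$, then $\rho(t)$ converges exponentially to an asynchronous state.*

Coupling through the recorded mean field is the situation in the Bonhoeffer–van der Pol example of [3]. For it the three theorems combine as follows.

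**Corollary.** *Let $W(z,z')=V(z)h(z')$ with scalar $h$, and let all asynchronous states be nondegenerate. For generic $Q$, and every $U$ at which the ensemble is resettable, the controller takes each initial state exponentially to an asynchronous state, with admissible and exponentially vanishing stimulation.*

## IV. Global stability analysis

### A. Following a trajectory

**Lemma 1.** *For each $U_1<\infty$ there is $T_0=T_0(U_1)\ge 1$ with the following property. If $|u|\le U_1$ and the duration lies in $[T_0,T_1]$, then $J=J_0+J_1$, where $\|J_0\|\le1/8$ and $J_1$ maps the unit ball into a compact set $\mathcal K\subset E$ depending only on $U_1$ and $T_1$.*

*Proof.* Let $J_0$ be the solution operator of (4) with only the term $b\,\xi$ kept in the brackets. Its adjoint acts, for each $a$, as the Markov evolution $P^a_{s,t}$ of the diffusion with drift $b_a=b(\cdot,a,t)$.

The drift is bounded in terms of $U_1$, so the transition densities over unit time are bounded above and below by positive constants [21]. Doeblin's argument and parabolic smoothing give

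$$\operatorname{osc}P^a_{s,t}\phi\le Ce^{-\kappa(t-s)}\sup|\phi|,\qquad |\nabla P^a_{s,t}\phi|\le C\frac{e^{-\kappa(t-s)}}{\sqrt{t-s}}\sup|\phi|,\tag{7}$$

where $C$ and $\kappa>0$ depend on the stimulus only through $U_1$.

Let $\sup|\psi|+\operatorname{Lip}\psi\le1$ and put $\psi_a(s)=P^a_{s,T}\psi(\cdot,a)$. Then

$$\psi_a(0)-\psi_{a'}(0)=P^a_{0,T}\big[\psi(\cdot,a)-\psi(\cdot,a')\big]+\int_0^TP^a_{0,s}\big[(b_a-b_{a'})\cdot\nabla\psi_{a'}(s)\big]ds.$$

By (7), this function has oscillation at most $C(1+\sqrt T)e^{-\kappa T}|a-a'|$. Subtract from $\psi_a(0)$ its value at $x=0$, which does not change the functional on $E$. For $T\ge1$ the resulting function on $M$ has Lipschitz norm at most $C(1+\sqrt T)e^{-\kappa T}$. This bounds $\|J_0\|$ and determines $T_0$.

For $J_1=J-J_0$, Duhamel's formula and (7) give

$$|\langle\psi,J_1\xi(0)\rangle|=\Big|\int_0^T\big\langle W\xi(s)\cdot\nabla P_{s,T}\psi,\rho(s)\big\rangle ds\Big|\le C\|\xi(0)\|\sup|\psi|,$$

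with $C$ depending on $U_1$ and $T_1$. So $J_1$ maps the unit ball into measures of bounded total variation. These form a compact set in the norm $\|\cdot\|$. ∎

**Lemma 2.** *Let the ensemble be responsive. Fix a rough stimulus $r$ and numbers $U_1,T_1,\varepsilon>0$. There is $\delta>0$ with the following property. Suppose that $|u|\le U_1$, that $u$ has duration in $[T_0(U_1),T_1]$ and ends with the piece $r$, and that $\|\rho'-\rho\|\le\delta$. Then some $\zeta$ supported on that piece, with $|\zeta|\le\varepsilon$, gives*

$$\|\Phi_{u+\zeta}\rho'-\Phi_u\rho\|\le\tfrac12\|\rho'-\rho\|.$$

*Proof.* For $\zeta$ supported on the last piece, $G\zeta=G_r(\sigma)\zeta$, where $\sigma$ is the state at the start of that piece. By responsiveness, each pair $(\sigma,e)\in\mathcal X\times\mathcal K$ admits a $\zeta$ with $\|e+G_r(\sigma)\zeta\|<1/8$. By continuity and compactness, finitely many functions $\zeta_1,\dots,\zeta_l$ serve all pairs.

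Let $\xi=\rho'-\rho\neq0$. Take $e=J_1\xi/\|\xi\|$, and $\zeta=\|\xi\|\zeta_i$ with the appropriate $i$. Then $\|J\xi+G\zeta\|\le\|\xi\|/4$ and $\|\zeta\|_\infty\le C\|\xi\|$. For small $\delta$ the remainder in (3) is at most $\|\xi\|/4$, and $|\zeta|\le\varepsilon$. ∎

### B. From a reset state to an asynchronous state

We prove Theorem 1. The set $\mathcal R$ of reset states is nonempty and closed. By (2), every admissible stimulus maps it into itself. Write $\ell(\rho)=\operatorname{dist}(\rho,\mathcal R)$.

*Step 1: a stimulus whose periodic responses are reset states.* Put $T_r=T_0(U_0)$. Choose a dense sequence of distinct points $t_1,t_2,\dots$ in $(0,T_r)$, and let

$$r(t)=U_0\sum_{j:\ t_j>t}2^{-j},\qquad 0\le t\le T_r.$$

Every final piece of $r$ is rough, and $r(t)\to0$ as $t\to T_r$. Corrections of size at most $U_0$ keep $r$ admissible. Apply Lemma 2 with $u=r$ and with $\rho'$ a nearest point of $\mathcal R$. This gives $\delta_0>0$ such that

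$$\ell(\rho)\le\delta_0\quad\Longrightarrow\quad\ell(\Phi_r\rho)\le\tfrac12\ell(\rho).$$

By resettability, some admissible $v$ satisfies $\ell(\Phi_v\rho)\le\delta_0$ for all $\rho$. If $L$ is a Lipschitz constant of $\Phi_v$, the invariance of $\mathcal R$ also gives $\ell(\Phi_v\rho)\le L\ell(\rho)$. Choose $n\ge1$ with $2^n\ge2L$, and let $w$ consist of $v$ followed by $n$ copies of $r$. Then

$$\ell(\Phi_w\rho)\le\tfrac12\ell(\rho)\qquad\text{for all }\rho\in\mathcal X.$$

In particular, every fixed point of $\Phi_w$ belongs to $\mathcal R$.

*Step 2: shortening the stimulus.* Let $T$ be the duration of $w$. For $0<\tau\le T$, let $w_\tau$ be the final piece of $w$ of length $\tau$. By (2), $\Phi_{w_\tau}\rho$ is continuous in $(\tau,\rho)$. The periodic responses to these stimuli form the set

$$\mathcal F=\{(\tau,p)\in(0,T]\times\mathcal X:\ \Phi_{w_\tau}p=p\}.$$

We use the continuation theorem of Leray, Schauder and Browder [22]. It concerns a continuous family of self-maps of a compact convex subset of a Banach space, indexed by a compact interval. It states that the set of pairs (parameter, fixed point) has a connected subset meeting both ends of the interval. Hence, for every $\varepsilon\in(0,T)$, a connected subset of $\mathcal F$ joins $\tau=T$ to $\tau=\varepsilon$.

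*Step 3: each response can be approached from nearby states.* Put $T_0=T_0(\sup|w|)$. Let the *cycle* $\hat w_\tau$ consist of $\lceil T_0/\tau\rceil$ repetitions of $w_\tau$. Its duration lies in $[T_0,T_0+T]$. For $\varepsilon\le T_r$, all cycles with $\tau\ge\varepsilon$ end with the same rough piece $w_\varepsilon$, so Lemma 2 applies to them uniformly.

Consequently there is a nondecreasing function $\eta$, with $0<\eta(\tau)\le\tau$, having this property:

> (∗) If $(\tau,p)\in\mathcal F$ and $\|\rho-p\|\le\eta(\tau)$, then some admissible $u$ with $|u-\hat w_\tau|\le\tau$ gives $\|\Phi_u\rho-p\|\le\frac12\|\rho-p\|$.

Repeated use of such corrected cycles brings $\rho$ as close to $p$ as we wish.

*Step 4: a chain of responses.* We construct $p_0\in\mathcal R$ and points $(\tau_j,p_j)\in\mathcal F$, $j\ge1$, such that

$$\tau_j\to0,\qquad\|p_j-p_{j-1}\|<\eta(\tau_j).\tag{8}$$

Use the maximum metric on $(0,T]\times\mathcal X$. Each set $\mathcal F\cap\{2^{-i-1}T\le\tau\le2^{-i}T\}$, $i\ge0$, is compact. Cover it by finitely many open balls centred at its points, giving the ball at $(\tau,p)$ the radius $\eta(\tau/2)/3\le\tau/6$.

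If the balls at $(\tau,p)$ and $(\tau',p')$ intersect, then $5/7<\tau/\tau'<7/5$, and hence $\|p-p'\|<\eta(\tau')$. In particular, the intersection graph of the balls is locally finite. Only finitely many balls meet $\{\tau=T\}$, and by Step 2 paths in the graph lead from $\mathcal F\cap\{\tau=T\}$ to arbitrarily small $\tau$. So some ball containing a point $(T,p_0)\in\mathcal F$ lies in an infinite component.

By König's lemma, an infinite path of distinct balls starts at this ball. Its centres satisfy (8), and $p_0\in\mathcal R$ by Step 1.

*Step 5: proof of (a).* The set $\mathcal R$ is closed and invariant. Hence (∗) and (8) show by induction that every $p_j$ lies in $\mathcal R$. Let $\rho_*\in\mathcal R$ be any limit point of the $p_j$, and fix $t>0$.

The stimulus made of $\lfloor t/\tau_j\rfloor$ repetitions of $w_{\tau_j}$ fixes $p_j$. Its duration tends to $t$, and its amplitude tends to zero because $r$ vanishes at its right end. By (2), the unstimulated flow over time $t$ fixes $\rho_*$. Since $t$ is arbitrary, $\rho_*\in\mathcal S$. This proves (a), and it also shows that $\operatorname{dist}(p_j,\mathcal S)\to0$.

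*Step 6: proof of (b).* Reset the ensemble so close to $p_0$ that it is within $\eta(\tau_1)$ of $p_1$. At stage $j\ge1$, apply one or more corrected cycles $\hat w_{\tau_j}$, until the state is within $\eta(\tau_{j+1})$ of $p_{j+1}$. This is possible by (∗) and (8).

Every stage lasts at least $T_0$, so $u$ is defined on $[0,\infty)$. During stage $j$ we have $|u|\le\sup|w_{\tau_j}|+\tau_j\to0$. Each cycle of that stage starts within $\tau_j$ of $p_j$ and lasts at most $T_0+T$. Comparing with a nearest asynchronous state by means of (2), we obtain $\operatorname{dist}(\rho(t),\mathcal S)\to0$. ∎

### C. Convergence of the adaptation

*Proof of Theorem 3.* Let $\rho_*$ be the regular reset state. We first build a local stabilizer of the form (5), by a standard construction (cf. [24]).

Linearize (1) at $\rho_*$, append the equation for $y$, and take $m-y$ as the output. By Lemma 1 the semigroup is quasi-compact: at some time it lies at distance less than one from a compact operator. Such a semigroup splits into an exponentially stable part and a finite-dimensional part with spectrum in $\operatorname{Re}\lambda\ge0$ [23].

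Write the finite-dimensional part as $(A_1,b_1,c_1)$. The filter multiplies the output of a mode $\lambda$ by $\lambda/(1+\lambda)\ne0$. By regularity and the Hautus test, this part is controllable and observable. So we can choose $F_1,L_1$ such that $A_1+b_1F_1$ and $A_1-L_1c_1$ are stable.

The stable part adds to the output a decaying free response and a convolution $\mathsf k*u$, where $\mathsf k$ decays exponentially. Consider the feedback

$$u=F_1\hat\xi,\qquad \frac{d\hat\xi}{dt}=A_1\hat\xi+b_1u+L_1\big(m-y-c_1\hat\xi-\tilde{\mathsf k}*u\big).$$

If $\tilde{\mathsf k}=\mathsf k$, the loop is a cascade of exponentially stable systems. In general the signal $(\mathsf k-\tilde{\mathsf k})*u$ is fed back into this cascade.

Fix a small $\kappa>0$. By the Weierstrass theorem, a finite combination $\tilde{\mathsf k}$ of the functions $e^{-jt}$, $j\ge1$, makes $\int_0^\infty e^{\kappa t}|\mathsf k-\tilde{\mathsf k}|\,dt$ arbitrarily small. The loop gain in the norm $\sup_te^{\kappa t}|\cdot|$ is then below one, so the loop is exponentially stable. This feedback has the form (5), and stability persists when its matrices are replaced by nearby rational ones.

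The neglected terms are quadratic, as in (3). Hence there is $\kappa'>0$ such that the nonlinear loop, started near $\rho_*$, satisfies

$$|u(t)|+|m(t)-y(t)|\le Ce^{-\kappa't}\|\rho(0)-\rho_*\|.$$

Choose $k>1/\kappa'$. Since $\rho_*$ is a reset state, some admissible $v$ brings all of $\mathcal X$ so close to $\rho_*$ that (6) holds forever. By (2), $v$ can be taken to be a rational step function of duration at least one.

This trial is never abandoned, whatever the state at its start. The search therefore ends with this trial or an earlier one. In the last trial (6) holds for all $t$. Thus $u$ and $\dot y=m-y$ decay exponentially, and $m$ converges exponentially.

Finally, if $W=Vh$, the drift $b$ converges uniformly and exponentially to a time-independent drift $b_\infty$. By (7) and Duhamel's formula, $\rho(t)$ converges exponentially to the invariant state $\rho_\infty\in\mathcal X$ of that drift. Then $b_\infty=f+W\rho_\infty$, so $\rho_\infty\in\mathcal S$. ∎

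Since every trial recurs, the conclusion survives finitely many abrupt changes of the coefficients, provided the final ensemble satisfies the hypothesis.

*Proof of the Corollary.* At $\rho_*\in\mathcal S$ only finitely many eigenvalues have $\operatorname{Re}\lambda\ge0$, and none is zero. So $I-e^{t\mathcal A}$ is invertible for a suitable $t$, and (3) shows that $\rho_*$ is isolated in $\mathcal S$. By compactness, $\mathcal S$ is finite.

Let $\mathcal A_0$ generate the semigroup $J_0$ of Lemma 1, which is exponentially stable. An eigenvector of $\mathcal A$ with $\operatorname{Re}\lambda\ge0$ satisfies

$$\xi=-\langle h,\xi\rangle\,(\lambda-\mathcal A_0)^{-1}\operatorname{div}(V\rho_*).\tag{9}$$

Hence $\langle h,\xi\rangle\ne0$, and the eigenspace and the adjoint eigenspace are one-dimensional. The adjoint eigenvector $\psi$ depends on $x$, and $\rho_*$ has positive densities. So $Q\mapsto\langle Q\cdot\nabla\psi,\rho_*\rangle$ is a nonzero continuous linear functional.

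It follows that all asynchronous states are regular for an open dense set of $Q$. Now apply Theorems 2, 1(a) and 3. ∎

## V. Applying the results to particular ensembles

### A. Entrainment and strong pulses

Suppose that an admissible periodic stimulus entrains the ensemble, in the sense that an asymptotically stable response of the same period attracts all states. The attraction is uniform because $\mathcal X$ is compact, so the ensemble is resettable. Thus, *for generic $Q$, any amplitude that suffices for entrainment suffices for desynchronization.*

For $U=\infty$ there is a criterion that involves only $Q$.

**Proposition 1.** *Suppose that, for each $a$, the flow $\varphi_s$ of $Q(\cdot,a)$ carries Lebesgue-almost every point to a single point $p(a)$ as $s\to\infty$. Then the ensemble is resettable at $U=\infty$, whatever the population.*

*Proof.* After one time unit without stimulation, the densities are bounded by a constant independent of the initial state. Now apply $u=s/\varepsilon$ for a time $\varepsilon$. By Gronwall's lemma, a unit that starts this pulse at $x$ ends at mean distance at most $C_s\sqrt\varepsilon$ from $\varphi_s(x)$. The distance of the final state from $\delta_{p(a)}(dx)g(da)$ is thus at most

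$$C_s\sqrt\varepsilon+C\iint\operatorname{dist}(\varphi_s(x),p(a))\,dx\,g(da).$$

Take $s$ large and then $\varepsilon$ small. ∎

For phase oscillators ($d=1$), this covers all response curves that have exactly two zeros, both simple, for each $a$. These form an open set. Theorem 1 therefore applies to every phase population and a generic response curve of this kind.

### B. Kuramoto–Daido oscillators

Let $d=1$, $x=\theta$, $a=\omega$, and

$$f=\omega,\qquad W=\Gamma(\theta'-\theta),\qquad Q=\sin(\beta-\theta).\tag{10}$$

This $Q$ is the phase form of the input $e^{i\beta}u$ in [3]. Put $\omega_-=\min\Omega$.

**Theorem 4.** *Let $\Gamma$ be real-analytic and $\omega_-+\Gamma(0)>0$. For all $\beta$ and $D>0$, the ensemble (10) is responsive and is resettable at $U=\infty$. If $\omega_->2\max|\Gamma|$, the uniform state is the only asynchronous state. In that case it is a reset state, and every initial state converges to it under some bounded stimulation that tends to zero.*

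*Proof.* Proposition 1 gives resettability, and Appendix B proves responsiveness. In view of Theorem 1, only uniqueness remains.

Write a stationary state as $\rho_\omega=\frac1{2\pi}+\sigma_\omega$, and put $\bar\sigma=\int\sigma_\omega\,dg$ and $\gamma=\max|\Gamma|$. The flux $(\omega+W\rho)\rho_\omega-D\sigma_\omega'$ is constant in $\theta$. Multiplying it by $\sigma_\omega$ and integrating, we find

$$\int(\omega+W\rho)\sigma_\omega^2\,d\theta=-\frac1{2\pi}\iint\Gamma(\theta'-\theta)\bar\sigma(\theta')\sigma_\omega(\theta)\,d\theta'd\theta.$$

Hence $(\omega_--\gamma)\|\sigma_\omega\|_2\le\gamma\|\bar\sigma\|_2$. Averaging over $g$ gives $\bar\sigma=0$, and then $\sigma_\omega=0$. ∎

The theorem includes ensembles whose linearization cannot be stabilized by any feedback. For identical oscillators with $\Gamma(\vartheta)=\gamma\sin2\vartheta$ and $\gamma>4D$, the two-cluster mode grows at the rate $\gamma-4D$, and the stimulus does not excite it at first order. If $\omega>2\gamma$, a vanishing stimulation nevertheless leads to the uniform state.

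### C. Kuramoto–Sakaguchi oscillators

This example shows that the hypotheses of Theorem 3 can be checked explicitly. Take $\Gamma(\vartheta)=\operatorname{Im}(Ke^{i\vartheta})$ in (10), with complex $K\ne0$ of any size, and assume

$$\omega_->0,\qquad\omega_-+\operatorname{Im}K>0.\tag{11}$$

Write $Z_\omega=\int e^{i\theta}\rho_\omega\,d\theta$ and $Z=\int Z_\omega\,dg$.

*The uniform state is the only asynchronous state.* A stationary state with $Z=0$ is uniform. If $Z\ne0$, rotate $\theta$ so that $KZ>0$. The flux $j=(\omega-KZ\sin\theta)\rho_\omega-D\rho_\omega'$ is constant in $\theta$, which gives

$$2\pi j=\omega-KZ\operatorname{Im}Z_\omega,\qquad j\int\rho_\omega^{-1}d\theta=2\pi\omega.$$

By the Cauchy–Schwarz inequality,

$$4\pi^2=\Big|\int(1-\bar Z_\omega e^{i\theta})\,d\theta\Big|^2\le(1-|Z_\omega|^2)\int\rho_\omega^{-1}d\theta.$$

Therefore $KZ\operatorname{Im}Z_\omega\ge\omega|Z_\omega|^2$. Averaging over $g$ yields $-|Z|^2\operatorname{Im}K\ge\omega_-|Z|^2$, contrary to (11).

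*It is regular for $h=\cos\theta$.* As in (9), an eigenvector with $\operatorname{Re}\lambda\ge0$ is determined by $Z^\pm=\langle e^{\pm i\theta},\xi\rangle$. If $Z^+\ne0$, then $\int s_\omega\,dg=2/K$, where $s_\omega=(\lambda+D-i\omega)^{-1}$. Taking imaginary parts and using (11),

$$\operatorname{Im}\lambda\int|s_\omega|^2dg=\int\omega|s_\omega|^2dg+\tfrac12\operatorname{Im}K\,\Big|\int s_\omega\,dg\Big|^2>0.$$

Likewise, $Z^-\ne0$ forces $\operatorname{Im}\lambda<0$. So $\lambda\ne0$, the eigenspace is one-dimensional, and $\langle\cos\theta,\xi\rangle\ne0$. The adjoint eigenvector for $\operatorname{Im}\lambda>0$ is $\psi=s_\omega e^{i\theta}$, and $\langle Q\psi',\rho_*\rangle=e^{i\beta}/K\ne0$. The other case is the complex conjugate.

Thus, under (11) and with $U=\infty$, the controller suppresses the recorded rhythm $\operatorname{Re}Z$ exponentially without knowing $K$, $g$, $D$ or $\beta$. If both components of $Z$ are recorded, the whole distribution converges exponentially to the uniform one.

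## VI. Conclusion

For noisy mean-field ensembles with a generic stimulation field, the ability to erase the initial state implies the ability to desynchronize, at the same amplitude and with vanishing stimulation. When the coupling acts through the recorded field and the asynchronous states are nondegenerate, no model is needed. This gives a global answer, for this class of ensembles, to the question raised in [3].

The results establish possibility, not efficiency. We give no bound on the transient or on the number of trials, and the search in Section III is far less practical than the loop of [3]. We have not treated finite $N$, measurement noise, continuously drifting parameters, or noncompact phase spaces such as those of the neuron models in [3]. We also do not know whether responsiveness can be dropped from Theorem 1.

## Appendix A: Brackets and the proof of Theorem 2

### 1. A criterion for responsiveness

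Write (1) as $\dot\rho=\mathcal N(\rho)+u\mathcal B(\rho)$. Both are polynomial vector fields on the densities whose $x$-derivatives of every order are bounded on $M$. Define $[Y,Y']=dY'\,Y-dY\,Y'$. Let $\mathfrak L$ be the smallest linear space that contains $\mathcal B$ and is invariant under $\operatorname{ad}_{\mathcal N}$ and $\operatorname{ad}_{\mathcal B}$. By the Jacobi identity it is a Lie algebra.

We identify a differential operator $L$ with the linear field $Y$ given by $\langle\psi,Y(\rho)\rangle=\langle L\psi,\rho\rangle$. Brackets of such fields are commutators of operators, and $\mathcal B=Q\cdot\nabla$.

Let $u$ be rough, and let a Lipschitz function $\psi_T$ annihilate the range of $G$. Solve the adjoint of (4):

$$-\partial_t\psi=D\Delta\psi+b\cdot\nabla\psi+\int W(z',z)\cdot\nabla\psi(z')\,\rho(dz'),\qquad\psi(T)=\psi_T.\tag{A1}$$

For $0<t<T$, both $\psi$ and $\rho$ are smooth in $x$, uniformly in $a$. The densities of $\rho$ are positive. Since $\psi$ is Lipschitz in $a$, its gradient is continuous on $M$.

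**Lemma 3.** *For all $Y\in\mathfrak L$ and $0<t<T$, we have $\langle\psi(t),Y(\rho(t))\rangle=0$.*

*Proof.* Denote this locally Lipschitz function of $t$ by $\phi_Y$. Since $\langle\psi_T,G\zeta\rangle=\int\zeta\phi_{\mathcal B}\,dt$, we have $\phi_{\mathcal B}=0$. If $\phi_Y=0$, then almost everywhere

$$0=\dot\phi_Y=\phi_{[\mathcal N,Y]}+u\,\phi_{[\mathcal B,Y]}.$$

Comparing one-sided limits shows that $\phi_{[\mathcal B,Y]}$ vanishes at each jump of $u$, and hence everywhere. Then $\phi_{[\mathcal N,Y]}=0$ as well. ∎

To prove responsiveness, it suffices to deduce from Lemma 3 that $\nabla\psi(t)=0$ for $0<t<T$. Indeed, $\psi_T$ is then independent of $x$, and the range of $G$ is dense by the Hahn–Banach theorem.

### 2. Reduction to one bracket

Let $q$ be the first component of $Q$, and put $Y_k=\operatorname{ad}_{\mathcal B}^k\mathcal N$. Each $Y_k$ involves at most two derivatives of $\psi$. For a smooth vector field $F$ and $\varepsilon>0$, let $\mathcal O(F,\varepsilon)$ be the set of $Q$ for which some $c\in\mathbb R$ and $k\ge1$ give

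$$\sup\big|c\langle\psi,[Y_k,Y_{k+1}](\rho)\rangle-\langle qF^1F\cdot\nabla\psi,\rho\rangle\big|<\varepsilon.$$

The supremum is over $\rho\in\mathcal X$ and over $\psi$ with $x$-derivatives up to order four bounded by one. This set is open, and we show below that it is dense.

Intersect these sets over a countable dense family of $F$ and over $\varepsilon=1,\frac12,\frac13,\dots$. Require also that $q\ne0$ on a fixed countable dense subset of $M$. The resulting set of $Q$ is generic.

For such $Q$, Lemma 3 gives $\langle qF^1F\cdot\nabla\psi,\rho\rangle=0$ for all continuous $F$. Polarizing at the constant field $e_1$, we get $\langle q(F+F^1e_1)\cdot\nabla\psi,\rho\rangle=0$. The choice $F+F^1e_1=q\nabla\psi$ yields $q\nabla\psi=0$, and so $\nabla\psi=0$. Theorem 2 thus follows from the density of $\mathcal O(F,\varepsilon)$.

### 3. Density

Fix $Q$, a smooth vector field $\phi$, and integers $s\ge1$ and $k\ge s+1$. The fields

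$$Q_n=Q+n^{-s}\cos(nx_1)\,\phi$$

tend to $Q$ in $C^{s-1}$. We compute $Y_k$ and $Y_{k+1}$ for $Q_n$, keeping the symbols $q$ and $\mathcal B$ for the unperturbed field.

The pairing of each bracket with $\psi$ is a finite sum of terms

$$n^j\int c(z_1,\dots,z_l)\,\mathrm e_n\,\partial^\alpha\psi(z_1)\,\rho(dz_1)\cdots\rho(dz_l),\qquad|\alpha|\ge1.$$

Here $c$ is smooth and independent of $n$, and $\mathrm e_n$ is a product of factors $e^{\pm inx_1}$ in the various variables. Give such a term the *weight* $j+|\alpha|$. Two rules follow from the Leibniz formula:

- The weight of a bracket is at most the sum of the weights of its entries.
- The operation $\operatorname{ad}_{\mathcal B}$ raises the weight only when it differentiates an exponential. It then multiplies $e^{\pm inx_1}$ by $\pm inq$.

Expand $Y_k$ in powers of $n^{-s}$. The term of order zero has weight at most 2. The terms of order two and higher have weight at most $k+2-2s$. With $\mathcal B'=\cos(nx_1)\phi\cdot\nabla$, the term of order one is

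$$n^{-s}\sum_{l=0}^{k-1}\operatorname{ad}_{\mathcal B}^{\,k-1-l}\operatorname{ad}_{\mathcal B'}\operatorname{ad}_{\mathcal B}^{\,l}\mathcal N.$$

The weight $k+2-s$ is reached only for $l=0$, and only through the part $D\Delta$ of $\mathcal N$. Up to terms of weight 2,

$$[\mathcal B',\Delta]=\operatorname{Re}\Lambda,\qquad\Lambda=e^{inx_1}\sum_j\phi^j(n^2-2in\partial_1)\partial_j.$$

Therefore

$$Y_k=Dn^{k-1-s}\Big(\operatorname{Re}\big[(iq)^{k-1}\Lambda\big]+\text{terms of weight}\le2\Big),\tag{A2}$$

and the same formula holds for $k+1$.

Consider the bracket of the two expressions in parentheses. It has weight at most 6. Terms of weight at most 5, and terms with $|\alpha|\ge2$, have coefficients $O(n^4)$. In the remaining terms, all derivatives of the outer operator fall on the exponential of the inner one, so $q$ and $\phi$ may be treated as constants.

Since $\bar\Lambda e^{inx_1}=-in^3\phi^1$, we have $[\bar\Lambda,\Lambda]=-2in^5\phi^1\phi\cdot\nabla+O(n^4)$. The bracket in question equals $\frac i2q^{2k-1}[\bar\Lambda,\Lambda]+O(n^4)$. Hence

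$$D^{-2}n^{2s-2k-4}\langle\psi,[Y_k,Y_{k+1}](\rho)\rangle=\langle q^{2k-1}\phi^1\phi\cdot\nabla\psi,\rho\rangle+O(1/n),$$

uniformly over the pairs $(\psi,\rho)$ in the definition of $\mathcal O(F,\varepsilon)$.

Now take $\phi=(q^2+\delta)^{-(k-1)/2}F$. As $\delta\to0$, the field $q^{2k-1}\phi^1\phi$ tends uniformly to $qF^1F$. For small fixed $\delta$ and large $n$, we thus have $Q_n\in\mathcal O(F,\varepsilon)$. Since $s$ is arbitrary, this set is dense in $C^\infty$. ∎

## Appendix B: Responsiveness of the Kuramoto–Daido ensemble

By rotating $\theta$ we may assume $\beta=0$. Fix the pair $(\psi,\rho)$ of Lemma 3 at a time $0<t<T$. The coefficients and the integral term in (A1) extend holomorphically and boundedly to a complex strip in $\theta$. By analytic smoothing for parabolic equations (the weighted Fourier estimate of [25]), each $\psi_\omega=\psi(t,\cdot,\omega)$ is real-analytic.

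### 1. Enlarging the algebra

Call a Lie algebra of fields *null* if $\langle\psi,Y(\rho)\rangle=0$ for all its members. By Lemma 3, $\mathfrak L$ is null. We enlarge it by fields of the form

$$\langle\psi,Y(\rho)\rangle=\langle c_2\psi''+c_1\psi',\rho\rangle+\iint c_0(z,z')\psi'(z)\,\rho(dz)\rho(dz'),\tag{B1}$$

with smooth coefficients.

Fix all entries but one in an iterated bracket, and let the remaining entry have the form (B1). After integration by parts, the pairing of the bracket with $\psi$ at $\rho$ is an integral of $c_0,c_1,c_2$ against bounded functions. Replacing entries one at a time, we see that a null algebra remains null when we adjoin either of the following:

1. A field (B1) whose coefficients are bounded, almost everywhere limits of the coefficients of members of that form.
2. A family of fields (B1) with coefficients jointly analytic in the angles and in a parameter $s\in\mathbb R$, whose Taylor coefficients at $s=0$ are members.

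### 2. Removing the coupling

Put $\partial=\partial_\theta$, $H=\mathcal B=-\sin\theta\,\partial$ and $E_\pm=\frac12(1\pm\cos\theta)\partial$. Then

$$[H,E_\pm]=\pm E_\pm,\qquad[E_+,E_-]=-\tfrac12H,\qquad E_++E_-=\partial.$$

Let $\varphi_s$ be the flow of $H$, and set

$$X_s=e^sE_++e^{-s}E_-,\qquad\nu=\omega+\Gamma(0)>0,\qquad\Gamma_0=\Gamma-\Gamma(0).$$

Define the fields $\mathcal N_s$ by

$$\langle\psi,\mathcal N_s(\rho)\rangle=\langle(DX_s^2+\nu X_s)\psi,\rho\rangle+\iint\Gamma_0(\varphi_s\theta'-\varphi_s\theta)\,X_s\psi(z)\,\rho(dz)\rho(dz').$$

We have $\mathcal N_0=\mathcal N$ and $\frac d{ds}\mathcal N_s=[\mathcal B,\mathcal N_s]$. By rule 2 we may adjoin all the fields $\mathcal N_s-\mathcal N$.

As $s\to\pm\infty$, the flow sends almost all angles to one point, so $\Gamma_0(\varphi_s\theta'-\varphi_s\theta)\to0$ almost everywhere. Thus, as $s\to+\infty$,

$$e^{-2s}(\mathcal N_s-\mathcal N)\to DE_+^2,\qquad e^{-s}\big(\mathcal N_s-\mathcal N-De^{2s}E_+^2\big)\to\nu E_+.$$

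The limit $s\to-\infty$ gives $\nu E_-$ in the same way. By rule 1 we adjoin $E_\pm^2$ and $\nu E_\pm$. None of these fields involves the nonlocal term.

### 3. Separating frequencies and harmonics

We have $[\nu E_+,\nu E_-]=-\frac12\nu^2H$ and $[\nu^2H,\nu^jE_\pm]=\pm\nu^{j+2}E_\pm$. Since $\nu>0$, odd polynomials in $\nu$ are dense in $C(\Omega)$. By rule 1 we adjoin $c(\omega)E_\pm$ for all polynomials $c$. The algebra now contains $c(\omega)\partial$, $\cos\theta\,\partial$ and $\sin\theta\,\partial$.

The coefficients of $E_+^2$ are trigonometric polynomials, and $\operatorname{ad}_\partial$ differentiates them. So the algebra contains the average of $E_+^2$ over rotations, which is $\frac38\partial^2$.

Complexify the algebra, and put $\mathsf N=-i\partial$ and $\mathsf V=e^{i\theta}\mathsf N$, so that $\mathsf Ve^{in\theta}=ne^{i(n+1)\theta}$. For every polynomial $p$,

$$[\mathsf N^2,\mathsf V^kp(\mathsf N)]=\mathsf V^k(2k\mathsf N+k^2)p(\mathsf N),\qquad[\mathsf V\mathsf N,\mathsf V^k]=k\mathsf V^{k+1}.$$

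By induction, the algebra contains $\mathsf V^k\mathsf N^j$ for all $k\ge1$ and $j\ge0$. A bracket with $c(\omega)\mathsf N$ multiplies this operator by $kc(\omega)$. Therefore, for $g$-almost every $\omega$,

$$\int\rho_\omega\,\mathsf V^k\mathsf N^j\psi_\omega\,d\theta=0\qquad(k\ge1,\ j\ge0).$$

The analytic function $s\mapsto\int\rho_\omega\,\mathsf V^k[\psi_\omega(\cdot+s)]\,d\theta$ thus has zero Taylor series at $s=0$, and it vanishes identically. Its Fourier coefficient at $e^{-iks}$ is $(-1)^kk!\,\hat\psi_\omega(-k)$, because $\int\rho_\omega\,d\theta=1$. So $\hat\psi_\omega(-k)=0$ for all $k\ge1$.

Since $\psi$ is real and continuous, it is independent of $\theta$. By the criterion of Appendix A, the ensemble is responsive. ∎
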